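\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{thmtools,thm-restate}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Ot}{\tilde{O}}

\title{Aggregate Queries on Distance Sensitivity Oracles\\ and All-Pairs Vickrey Payments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distance sensitivity oracle (DSO) returns $d(x,y,e)$, the distance from $x$ to $y$ after edge $e$ fails. It represents, in $\Ot(n^2)$ space, a table with up to $\Theta(n^3)$ nontrivial entries. Many quantities of interest are sums or order statistics of this table: the Vickrey price of a route, the revenue of an edge under a traffic matrix, and the average or median distance after a failure. Evaluating them entry by entry takes cubic work, even in sparse graphs.

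We study directed graphs with polynomially bounded non-negative integer weights. Given a DSO with polylogarithmic query cost and consistent shortest path trees, we compute these quantities for all pairs and all edges, with high probability, in $\Ot(n^2)$ additional work and polylogarithmic parallel time. With known DSO constructions, the total cost on the PRAM is $\Ot(mn)$ work and $n^{1/2+o(1)}$ time. The main tool is a partition of the table into rectangles of total side length $O(n^2\log^3 n)$, on each of which the increase in distance depends only on the pair or only on the edge. Summing over targets for every source and edge behaves differently: $O(n^{2.529})$ additional work suffices, but the task is at least as hard as multiplying $0/1$ matrices even when the DSO is given.
\end{abstract}

\section{Introduction}

Consider a network $G=(V,E)$ with $n$ vertices and $m$ edges in which traffic follows shortest paths. The effect of losing an edge $e$ on the route from $x$ to $y$ is described by $d(x,y,e)$, the $x$-$y$ distance in $G-e$. Bernstein and Karger~\cite{BK09} showed how to build, in $\Ot(mn)$ time, a distance sensitivity oracle (DSO) of size $\Ot(n^2)$ that returns any one of these distances in constant time. Manoharan and Ramachandran~\cite{MR25} recently gave a PRAM construction with the same work.

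Often one needs a summary of many replacement distances. An example appears in~\cite{MR25}: one of the algorithms given there for All Pairs Second Simple Shortest Paths (2-APSiSP) builds a DSO and minimizes $d(x,y,e)$ over the edges of each shortest path, using $O(n^3)$ queries. Summing over these edges instead determines the total Vickrey payment for the route~\cite{NR01,HS01}. Summing over pairs, with $e$ fixed, determines the payment that $e$ collects under a traffic matrix~\cite{FPSS05}, and the average distance in $G-e$. Each of these problems has at most $n^2$ outputs, yet the direct evaluation is cubic even when $m=O(n)$. This suggests the following question.

\begin{quote}
\emph{Can the table represented by a DSO be aggregated in work proportional to the size of the oracle?}
\end{quote}

There is a reason to doubt it. On a given stretch of a path, the oracle of~\cite{BK09} returns the minimum of three terms, which depend on $(x,e)$, on $(y,e)$ and on $(x,y)$. A minimum over $e$ commutes with this formula, but a sum does not. For arbitrary $0/1$ arrays $F$ and $F'$, computing $\sum_e\min\{F[x,e],F'[y,e]\}$ for all $x,y$ is matrix multiplication.

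We show that the arrays arising from a graph are special. Of the two terms that depend on $e$, the first suffices up to a single point of the stretch, and the second suffices from there on. This leads to a positive answer for sums, threshold counts and order statistics, both along each path and over all pairs for each edge. For sparse graphs the total work drops from $\Ot(n^3)$ to $\Ot(n^2)$. For the remaining way of summing the table, over targets only, we show that matrix multiplication cannot be avoided.

\subsection{Preliminaries}
\label{sec:prelim}

\paragraph{The model.}
We use the CREW PRAM and measure work and parallel time. The notation $\Ot$ suppresses factors polylogarithmic in $n$. Sorting, prefix sums and pointer jumping take near-linear work and $\Ot(1)$ time, and we use them freely. Our algorithms are randomized and succeed with high probability (w.h.p.).

The graph is directed unless stated otherwise, has $m\ge n$ edges, and has non-negative weights $w(e)$. \emph{All input numbers, including the weights, are integers of absolute value $n^{O(1)}$.} Let $\Pi$ be the set of pairs $(x,y)$ with $x\ne y$ and $d(x,y)<\infty$. For $(x,y)\in\Pi$, the \emph{increase} caused by $e$ is
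\[
\delta(x,y,e)=d(x,y,e)-d(x,y),
\]
which may be $\infty$.

\begin{definition}
The \emph{base data} of $G$ consists of:
\begin{enumerate}[nosep]
\item a DSO that answers a query in $\Ot(1)$ work;
\item all distances $d(x,y)$, and an outgoing shortest path tree $T_x$ for each $x\in V$. The trees must be \emph{consistent}: if $P(x,y)$ denotes the $x$-$y$ path in $T_x$, then its subpath from $u$ to $v$ is $P(u,v)$.
\end{enumerate}
The \emph{overhead} of an algorithm is its cost when the base data is given.
\end{definition}

Consistent trees are no harder to obtain than APSP (Section~\ref{sec:apps}). Note that $\delta(x,y,e)=0$ unless $e$ lies on $P(x,y)$.

We use two kinds of queries on a multiset with elements in $\mathbb Z\cup\{\infty\}$. A \emph{threshold query} gives an integer $\tau$. It asks for the number of elements above $\tau$, and for the number and sum of the other elements. A \emph{rank query} gives $k$ and asks for the $k$-th smallest element.

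\begin{definition}
\label{def:path}
\emph{Aggregate DSO}: Each edge has a multiplicity $q(e)\ge0$ and an offset $\beta(e)$. Preprocess $G$ so that, given $(x,y)\in\Pi$ and the endpoints of a subpath $Q$ of $P(x,y)$, we can answer threshold and rank queries on the multiset with $q(e)$ copies of $\beta(e)+\delta(x,y,e)$ for each $e\in Q$.
\end{definition}

\begin{definition}
\label{def:edge}
\emph{Failure Statistics}: Each pair in $\Pi$ has traffic $t(x,y)\ge0$ and an offset $\alpha(x,y)$. Let $C_e$ be the multiset with $t(x,y)$ copies of $\alpha(x,y)+\delta(x,y,e)$ for each $(x,y)\in\Pi$. Given one threshold or rank query on $C_e$ for each $e\in E$, answer all $m$ queries.
\end{definition}

\begin{definition}
\emph{Source Sums}: Given traffic $t$, compute $S(x,e)=\sum_y t(x,y)\,\delta(x,y,e)$ for all $x\in V$ and $e\in T_x$. The sum is over those $y$ with $(x,y)\in\Pi$ and $\delta(x,y,e)<\infty$.
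\end{definition}

To \emph{index} a list of keys with multiplicities is to sort it and store prefix sums of the multiplicities and of the finite keys times their multiplicities. One binary search then answers a threshold query on the list, or on the list with a common number (possibly $\infty$) added to every key. Answers to threshold queries add up over disjoint unions. Since finite keys are polynomially bounded, a rank query reduces to $O(\log n)$ threshold queries by binary search on $\tau$.

\subsection{Roadmap}

Section~\ref{sec:results} states the results. Section~\ref{sec:frame} proves the splicing lemma, which describes the increases along one stretch of a path. Section~\ref{sec:partition} uses it to partition the whole table, and Section~\ref{sec:agg} derives the algorithms for the three problems above. Section~\ref{sec:apps} applies them to Vickrey payments and other graph problems.

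\subsection{Prior Work}

DSOs of near-quadratic size and constant query time are due to Demetrescu, Thorup, Chowdhury and Ramachandran~\cite{DTCR08}, and the $\Ot(mn)$ construction is from~\cite{BK09}. Gu and Ren~\cite{GR21} gave a faster construction for dense graphs with small weights. PRAM constructions were introduced in~\cite{MR25}. Lifshitz~\cite{Lif26} has since solved APSP in $\Ot(mn)$ work and polylogarithmic time. 2-APSiSP takes $\Ot(mn)$ sequential time~\cite{AR16}, and~\cite{MR25} achieves this work in $\Ot(n)$ parallel time.

Vickrey payments for shortest paths were introduced by Nisan and Ronen~\cite{NR01}. For one pair in an undirected graph they take near-linear time~\cite{MMG89,HS01}. The all-pairs setting with a traffic matrix, with vertices as agents, is due to Feigenbaum, Papadimitriou, Sami and Shenker~\cite{FPSS05}. The number of disconnected pairs and the average distance after each edge deletion are studied in~\cite{SLD21}. We know of no earlier truly subcubic bound for the all-pairs payment totals or these average distances, even in sparse weighted graphs. The largest distance in $G-e$, that is, the diameter, has its own literature~\cite{HLNV17,BCFS21,HKNV26}; our subject is sums, counts and arbitrary ranks.

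The closest techniques are those of~\cite{BK09}. From that paper we take the division of paths by random priorities, the bottleneck lemma (Lemma~\ref{lem:bottleneck}), and the idea of locating a bottleneck by binary search over range maxima. These tools already give the minimum and maximum along a path. Monotonicity of replacement paths that leave a shortest path for good is familiar from single-source replacement paths~\cite{GV20,CM20}, and range trees are due to Bentley~\cite{Ben80}. Our contribution is the splicing lemma, the partition that follows from it, and the resulting algorithms.

\section{Summary of Results}
\label{sec:results}

Table~\ref{tab:results} lists our bounds. Querying the DSO once for each pair and each edge on its path solves the same tasks with $\Theta(n^3)$ queries in the worst case.

\begin{table}[t]
\centering
\caption{Randomized bounds for directed graphs with polynomially bounded non-negative integer weights. Total work includes constructing the base data.}
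\label{tab:results}
\begin{tabular}{lccc}
\toprule
\textbf{Problem} & \textbf{Overhead work} & \textbf{Overhead time} & \textbf{Total work}\\
\midrule
Aggregate DSO, $\Ot(1)$ query & $\Ot(n^2)$ & $\Ot(1)$ & $\Ot(mn)$\\
Failure Statistics & $\Ot(n^2)$ & $\Ot(1)$ & $\Ot(mn)$\\
Source Sums & $O(n^{2.529})$ & $\Ot(1)$ & $\Ot(mn+n^{2.529})$\\
\bottomrule
\end{tabular}
\end{table}

Our main result is structural. View the increases as a matrix whose rows are pairs and whose columns are edges. A \emph{block} is a set $A\times K$ with $A\subseteq\Pi$ and $K\subseteq E$.

\begin{restatable}{theorem}{thmpartition}
\label{thm:partition}
The set $\{((x,y),e): (x,y)\in\Pi,\ e\in P(x,y)\}$ can be partitioned into blocks $A_j\times K_j$ with
\[
\sum_j\bigl(|A_j|+|K_j|\bigr)=O(n^2\log^3 n),
\]
such that on each block $\delta(x,y,e)$ depends only on $(x,y)$ or only on $e$. W.h.p., the blocks and their values can be computed with overhead $\Ot(n^2)$ work and $\Ot(1)$ parallel time, using $O(n^2\log n)$ DSO queries.
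\end{restatable}

The size bound is optimal up to logarithmic factors, since every pair in $\Pi$ occurs in some block. The construction lets us aggregate both rows and columns.

\begin{restatable}{theorem}{thmpath}
\label{thm:path}
W.h.p., an Aggregate DSO of size $\Ot(n^2)$ can be constructed with overhead $\Ot(n^2)$ work and $\Ot(1)$ parallel time. It answers a query in $\Ot(1)$ work.
\end{restatable}

\begin{restatable}{theorem}{thmedge}
\label{thm:edge}
W.h.p., with overhead $\Ot(n^2)$ work and $\Ot(1)$ parallel time, we can:
\begin{enumerate}[label=\Alph*.,nosep]
\item solve Failure Statistics;
\item for given offsets $\alpha$, build a structure of size $\Ot(n^2)$ that, on input $(e,\tau)$, lists the pairs with $e\in P(x,y)$ and $\alpha(x,y)+\delta(x,y,e)>\tau$. Listing $k$ pairs takes $O(1+k)$ work.
\end{enumerate}
\end{restatable}

For Source Sums, let $\omega(1,1,r)$ be the exponent of multiplying an $n\times n$ matrix by an $n\times n^r$ matrix, and let $\mu$ solve $\omega(1,1,\mu)=1+2\mu$. It is known that $1/2\le\mu<0.529$~\cite{LU18}. The recent bounds quoted in~\cite[Theorem~2.2]{BG26} give $\mu=1/2$.

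\begin{restatable}{theorem}{thmsource}
\label{thm:source}
The following hold for Source Sums.
\begin{enumerate}[label=\Alph*.,nosep]
\item For any fixed $\varepsilon>0$, it can be solved w.h.p.\ with overhead $O(n^{2+\mu+\varepsilon})$ work and $\Ot(1)$ parallel time.
\item If it can be solved on all graphs with overhead $O(n^c)$ work, where $c\ge2$, even just for $t\equiv1$, then the integer product of two $n\times n$ matrices with $0/1$ entries can be computed in $O(n^c)$ work.
\end{enumerate}
\end{restatable}

These theorems use the DSO as a black box, so any faster construction of the base data carries over. Known constructions give the following. The \emph{Vickrey payment} of a pair $(x,y)$ to an edge $e\in P(x,y)$ is $w(e)+\delta(x,y,e)$ per unit of traffic; other edges receive nothing. Ties between shortest paths are broken by the consistent trees.

\begin{restatable}{theorem}{thmapps}
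\label{thm:apps}
In a directed or undirected graph with polynomially bounded non-negative integer weights, we can compute the following w.h.p.\ in $\Ot(mn)$ work and $n^{1/2+o(1)}$ parallel time.
\begin{enumerate}[label=\Alph*.,nosep]
\item For every pair: its total Vickrey payment, and the $k$-th smallest replacement distance along its path for a given $k$. The case $k=1$ is 2-APSiSP.
\item For every edge $e$: its total Vickrey revenue under given traffic, the number of pairs it disconnects, the sum and any given quantile of the finite distances in $G-e$, and the traffic whose distance in $G-e$ exceeds given bounds $\theta(x,y)$.
\end{enumerate}
For weights in $\{1,\dots,M\}$, the same quantities can be computed in $O(Mn^{2.5794})$ sequential time.
\end{restatable}

In particular, the $\Ot(n)$ parallel time for 2-APSiSP with $\Ot(mn)$ work can be improved, as asked in~\cite{MR25}.

\section{Framework: Splicing Replacement Distances}
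\label{sec:frame}

Fix $(x,y)\in\Pi$ and a subpath $P(a,b)=(v_0,\dots,v_\ell)$ of $P(x,y)$ with $\ell\ge1$. We allow $a=x$ and $b=y$. For the edges $e_i=(v_{i-1},v_i)$, $1\le i\le\ell$, define
\[
\varphi_i=\delta(x,y,e_i),\qquad
\lambda_i=\delta(x,b,e_i),\qquad
\rho_i=\delta(a,y,e_i),\qquad
\gamma_i=\delta(a,b,e_i),
\]
and let $B=\max_i\varphi_i$. The sequence $\lambda$ does not involve $y$, and $\rho$ does not involve $x$, so both can be shared among many pairs. We will describe $\varphi$ by these two sequences and two further numbers. All statements in this section allow the value $\infty$.

\begin{lemma}
\label{lem:reroute}
Let $s\in\{x,a\}$ and $z\in\{b,y\}$. Then
\[
\delta(s,z,e_i)\le\delta(a,z,e_i)\qquad\text{and}\qquad
\delta(s,z,e_i)\le\delta(s,b,e_i).
\]
Suppose that a shortest $s$-$z$ path in $G-e_i$ contains $v_j$. If $j<i$, the first inequality is an equality. If $j\ge i$, the second is.
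\end{lemma}
\begin{proof}
The path $P(s,a)$ avoids $e_i$, so $d(s,z,e_i)\le d(s,a)+d(a,z,e_i)$. If a shortest $s$-$z$ path in $G-e_i$ contains $v_j$ with $j<i$, then
\[
d(s,z,e_i)\ \ge\ d(s,a)+d(a,v_j)+d(v_j,z,e_i)\ \ge\ d(s,a)+d(a,z,e_i),
\]
because $P(a,v_j)$ avoids $e_i$. Subtracting $d(s,z)=d(s,a)+d(a,z)$ proves both claims about the first inequality. The second is symmetric, using the paths $P(b,z)$ and $P(v_j,b)$.
\end{proof}

The next lemma is due to~\cite{BK09}. We include a proof in our notation.

\begin{lemma}[Bottleneck lemma]
\label{lem:bottleneck}
For all $i$, $\varphi_i=\min\{\lambda_i,\rho_i,B\}$. If $i^*$ maximizes $\min\{\lambda_i,\rho_i\}$, then $B=\varphi_{i^*}$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:reroute} gives $\varphi_i\le\min\{\lambda_i,\rho_i,B\}$. Suppose $\varphi_i<\min\{\lambda_i,\rho_i\}$. Then $G-e_i$ has a shortest $x$-$y$ path, and by Lemma~\ref{lem:reroute} it contains no $v_j$. It therefore avoids every $e_j$, so $\varphi_j\le\varphi_i$ for all $j$ and $\varphi_i=B$. This proves the formula, which in turn shows that $i^*$ maximizes $\varphi_i$.
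\end{proof}

The sequences $\lambda$ and $\rho$ need not be monotone. However, each is the minimum of a monotone sequence and the \emph{same} sequence $\gamma$. Define the running maxima
\[
L_i=\max_{j\le i}\lambda_j,\qquad R_i=\max_{j\ge i}\rho_j .
\]

\begin{lemma}
\label{lem:monotone}
For all $i$, $\lambda_i=\min\{\gamma_i,L_i\}$ and $\rho_i=\min\{\gamma_i,R_i\}$.
\end{lemma}
\begin{proof}
We have $\lambda_i\le\gamma_i$ by Lemma~\ref{lem:reroute}, and $\lambda_i\le L_i$ by definition. Suppose $\lambda_i<\gamma_i$. By Lemma~\ref{lem:reroute} with $(s,z)=(x,b)$, a shortest $x$-$b$ path in $G-e_i$ avoids $v_0,\dots,v_{i-1}$. It thus avoids $e_1,\dots,e_i$, so $\lambda_j\le\lambda_i$ for all $j\le i$, and $\lambda_i=L_i$.

Likewise $\rho_i\le\min\{\gamma_i,R_i\}$. If $\rho_i<\gamma_i$, a shortest $a$-$y$ path in $G-e_i$ avoids $v_i,\dots,v_\ell$, hence $e_i,\dots,e_\ell$, and $\rho_i=R_i$.
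\end{proof}

\begin{lemma}[Splicing lemma]
\label{lem:splice}
There is an index $p\in\{0,\dots,\ell\}$ such that
\[
\varphi_i=
\begin{cases}
\min\{\lambda_i,B\} & \text{if } i\le p,\\
\rho_i & \text{if } i>p.
\end{cases}
\]
Both $B$ and $p$ can be found with $O(\log n)$ range maximum queries on $\lambda$ and $\rho$, and one DSO query.
\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:bottleneck} and~\ref{lem:monotone}, $\varphi_i=\min\{\gamma_i,L_i,R_i,B\}$. Since $L$ is non-decreasing and $R$ is non-increasing, the indices with $\min\{L_i,B\}<R_i$ form a prefix $1,\dots,p$. For $i\le p$ we may drop $R_i$ from the minimum, which leaves $\min\{\lambda_i,B\}$. For $i>p$ we may drop $L_i$ and $B$, which leaves $\rho_i$.

To find $B$, note that the indices with $L_i<R_i$ also form a prefix $1,\dots,p_0$. Each $L_i$ and $R_i$ is a range maximum, so binary search finds $p_0$. By Lemma~\ref{lem:monotone}, $\min\{\lambda_i,\rho_i\}$ equals $\lambda_i$ for $i\le p_0$ and $\rho_i$ for $i>p_0$. Two more range maximum queries therefore give $i^*$, and one DSO query gives $B=\varphi_{i^*}$. A second binary search finds $p$.
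\end{proof}

\section{Work-Efficient Partition of the Table}
\label{sec:partition}

We now prove Theorem~\ref{thm:partition}. We cut each path into $O(\log n)$ segments so that all the sequences $\lambda$ and $\rho$ together fit in near-quadratic space. Algorithm~\ref{alg:splice} gives the steps.

\begin{algorithm}[t]
\caption{\textsc{Splice}: preprocessing with overhead $\Ot(n^2)$ work and $\Ot(1)$ parallel time.}
\label{alg:splice}
\begin{algorithmic}[1]
\Require The base data of $G$.
\State Choose good priorities, and find all segments, heads and tails (Lemma~\ref{lem:good}).
\State For each $(x,b)\in\Pi$, store $\delta(x,b,e)$ for the edges $e$ of its tail, in path order.
\State For each $(a,y)\in\Pi$, store $\delta(a,y,e)$ for the edges $e$ of its head, in path order.
\State Build a range tree on each of these arrays.
\State For each $(x,y)\in\Pi$ and each segment of $P(x,y)$, compute and store $B$ and $p$ (Lemma~\ref{lem:splice}).
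\end{algorithmic}
\end{algorithm}

\subsection{Segments}

Give the vertices distinct priorities. A vertex on a path is a \emph{center} if its priority exceeds those of all earlier vertices, or those of all later vertices. In particular, both endpoints are centers. A subpath between consecutive centers is a \emph{segment}.

Every interior vertex of a segment has lower priority than both ends of the segment. Indeed, up to the highest vertex of the path, the centers are exactly the successive prefix maxima. From that vertex on, they are exactly the suffix maxima.

The \emph{tail} of $(x,b)\in\Pi$ is the longest suffix of $P(x,b)$ whose interior vertices all have lower priority than $b$. The \emph{head} of $(a,y)\in\Pi$ is the longest prefix of $P(a,y)$ whose interior vertices all have lower priority than $a$. By consistency,
\begin{equation}
\label{eq:cover}
\text{a segment $P(a,b)$ of $P(x,y)$ is a suffix of the tail of $(x,b)$ and a prefix of the head of $(a,y)$.}
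\end{equation}

Let $H_n$ be the $n$-th harmonic number and $C$ a sufficiently large constant. Call the priorities \emph{good} if they are distinct, every $P(x,y)$ has at most $C\log n$ centers, and all heads and tails together have at most $8n^2H_n$ edges.

\begin{lemma}
\label{lem:good}
W.h.p., good priorities and the endpoints of all segments, heads and tails can be found in $\Ot(n^2)$ work and $\Ot(1)$ parallel time.
\end{lemma}
\begin{proof}
Draw priorities independently and uniformly from $\{1,\dots,n^4\}$. They are distinct with probability at least $1-n^{-2}$, and conditioned on this their order is uniformly random.

On a fixed path, the $i$-th vertex is a prefix maximum with probability $1/i$, and these events are independent. The same holds for suffix maxima. By a Chernoff bound and a union bound, all paths have at most $C\log n$ centers with probability at least $1-n^{-2}$.

The tail of $(x,b)$ has at least $k$ edges only if $b$ is the highest of the last $k$ vertices of $P(x,b)$. This has probability $1/k$, so the expected length of a tail is at most $H_n$. Heads are symmetric. By Markov's inequality the total length exceeds $8n^2H_n$ with probability at most $1/4$. Hence the priorities are good with probability at least $1/2$ for $n\ge3$.

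For each vertex of each $T_x$ and each $j\le\log n$, use pointer jumping to store its depth, its $2^j$-th ancestor, and the highest vertex on the way to that ancestor. We can then find the vertex at any position of $P(x,y)$, or the highest vertex in any range of positions, in $\Ot(1)$ work. Heads and tails are found by binary search. Centers are found by starting at the highest vertex and repeatedly taking the highest vertex in the remaining prefix or suffix, stopping if more than $C\log n$ appear. So goodness can be tested with $\Ot(1)$ work per pair. We run $O(\log n)$ independent trials in parallel and keep a good one.
\end{proof}

\subsection{Canonical sets}

Each entry of a head or tail array consists of an edge and a stored value. On each array we build a range tree~\cite{Ben80}, as follows. Take a balanced binary tree over the positions. At each node, sort the entries below it by value, and take a second balanced binary tree over this sorted list. The entries below a node of a second tree form a \emph{canonical set}. Canonical sets from different nodes are regarded as different, even if they have the same edges.

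Every entry belongs to $O(\log^2 n)$ canonical sets. The entries whose positions lie in one interval and whose values lie in another form a disjoint union of $O(\log^2 n)$ canonical sets, which can be found in $\Ot(1)$ work. The sorted lists also give the maximum value in any interval of positions, and its position, in $O(\log n)$ work.

\begin{lemma}
\label{lem:pieces}
W.h.p., Algorithm~\ref{alg:splice} takes $\Ot(n^2)$ work and space and $\Ot(1)$ parallel time, and makes $O(n^2\log n)$ DSO queries. Its canonical sets have total size $O(n^2\log^3 n)$.

Afterwards, given $(x,y)\in\Pi$ and a subpath $Q$ of $P(x,y)$, we can partition the edges of $Q$ into $O(\log^3 n)$ canonical sets in $\Ot(1)$ work. Each such set $K$ comes with one of two labels:
\begin{itemize}[nosep]
\item \emph{copied}: for every $e\in K$, $\delta(x,y,e)$ is the value stored with $e$ in $K$;
\item \emph{flat}: $\delta(x,y,e)$ is the same for all $e\in K$, and this value is returned with $K$.
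\end{itemize}
\end{lemma}
\begin{proof}
With good priorities the arrays have $O(n^2\log n)$ entries, each obtained by one DSO query. This gives the bound on the canonical sets, and the range trees are built by parallel sorting. By~\eqref{eq:cover}, for each pair and each of its segments, $\lambda$ is a suffix of a tail array and $\rho$ is a prefix of a head array. So Lemma~\ref{lem:splice} finds $B$ and $p$ in $\Ot(1)$ work with one more DSO query. There are $O(n^2\log n)$ such computations, and they run in parallel.

Given $Q$, the positions of its endpoints are their depths in $T_x$. Intersect $Q$ with each of the $O(\log n)$ segments of $P(x,y)$, and divide the edges $e_i$ of the intersection into three classes:
\begin{enumerate}[nosep]
\item $i\le p$ and $\lambda_i<B$, where the increase is $\lambda_i$;
\item $i\le p$ and $\lambda_i\ge B$, where the increase is $B$;
\item $i>p$, where the increase is $\rho_i$.
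\end{enumerate}
The stated increases follow from Lemma~\ref{lem:splice}. The first two classes are each specified by a position interval and a value interval in the tail array of $(x,b)$. The third is a position interval in the head array of $(a,y)$. Each class thus splits into $O(\log^2 n)$ canonical sets. We label those of the second class flat and the others copied.
\end{proof}

\thmpartition*
\begin{proof}
Apply Lemma~\ref{lem:pieces} with $Q=P(x,y)$ to all pairs in parallel, and sort the results by canonical set and label. For each canonical set $K$, form a \emph{flat block} $A\times K$ from the pairs that use $K$ with label flat, and a \emph{copied block} $A'\times K$ from those that use it with label copied. Discard empty blocks.

The sets used by a pair partition its path, so the blocks form the required partition. The increase depends only on the pair in a flat block, and only on the edge in a copied block. Each pair lies in $O(\log^3 n)$ blocks, and each canonical set gives at most two blocks. The size and cost bounds now follow from Lemma~\ref{lem:pieces}.
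\end{proof}

\section{PRAM Algorithms for Aggregation}
\label{sec:agg}

\subsection{Aggregating along a path}

\thmpath*
\begin{proof}
Run Algorithm~\ref{alg:splice}. For each canonical set $K$, index two lists with multiplicities $q(e)$. In the first, the key of $e$ is $\beta(e)$. In the second, it is $\beta(e)$ plus the value stored with $e$. The lists have total size $\Ot(n^2)$.

For a threshold query, partition $Q$ by Lemma~\ref{lem:pieces}. A copied set contributes its second list. A flat set contributes its first list, shifted by the returned value. We query each of these $O(\log^3 n)$ lists and add the answers. A rank query takes $O(\log n)$ threshold queries.
\end{proof}

\subsection{Aggregating over all pairs}

\thmedge*
\begin{proof}
Compute the blocks of Theorem~\ref{thm:partition}. For $A\subseteq\Pi$, let $U(A)$ be the list of its pairs with keys $\alpha(x,y)$ and multiplicities $t(x,y)$. Let $U_e(A)$ be the same list with keys $\alpha(x,y)+\delta(x,y,e)$.

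Index $U(\Pi)$, and index $U(A)$ for every block $A\times K$. In a copied block, $U_e(A)$ is a shift of $U(A)$ for each $e\in K$. In a flat block, $U_e(A)$ is the same list for all $e\in K$, and we index it once. All these lists have total size $\Ot(n^2)$.

\medskip\noindent
A. Fix $e$. The sets $A$ of the blocks $A\times K$ with $e\in K$ partition the pairs whose path contains $e$. Every other pair has increase zero. Writing $\Phi_\tau$ for the answer to the threshold query $\tau$, we get
\[
\Phi_\tau(C_e)=\Phi_\tau(U(\Pi))+
\sum_{\substack{\text{blocks }A\times K\\ e\in K}}
\Bigl(\Phi_\tau(U_e(A))-\Phi_\tau(U(A))\Bigr).
\]
Evaluating this for all edges, each with its own $\tau$, takes $m+2\sum_j|K_j|=\Ot(n^2)$ independent binary searches and a parallel summation. Rank queries take $O(\log n)$ such rounds, with the searches for all edges proceeding together.

\medskip\noindent
B. For each $e$, sort the blocks with $e\in K$ in decreasing order of the largest key in $U_e(A)$. These orders have total length $\sum_j|K_j|$. Given $(e,\tau)$, scan the blocks while their largest key exceeds $\tau$. In each, scan $U_e(A)$ downwards while the key exceeds $\tau$. Every block entered reports at least one pair, and no pair is reported twice.
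\end{proof}

\subsection{Aggregating over targets}

\thmsource*
\begin{proof}
A. Run Algorithm~\ref{alg:splice} and classify the edges of every path as in Lemma~\ref{lem:pieces}. From then on, treat infinite values as zero. We sum the contributions of positions $i\le p$ and $i>p$ separately.

\emph{Positions $i\le p$.} These are covered by blocks whose canonical set lies in the tail array of some $(x,b)$. All pairs in such a block $A\times K$ have the same source $x$. For a copied block, add to each $S(x,e)$, $e\in K$, the total traffic of $A$ times the value stored with $e$. For a flat block, add to each the traffic-weighted sum of the values of its pairs. This takes $\Ot(n^2)$ work in total.

\emph{Positions $i>p$.} For each pair and each of its segments $P(a,b)$, split the positions $p+1,\dots,\ell$ into $O(\log n)$ dyadic intervals $J$. Group the results by $g=(a,b,J)$. Let $Z_g$ be the set of pairs in group $g$, with source set $X_g$ and target set $Y_g$, and let $n_g=\max\{|X_g|,|Y_g|\}$. We claim that
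\begin{equation}
\label{eq:groups}
\sum_g|Z_g|=\Ot(n^2)\qquad\text{and}\qquad\sum_g n_g|J|=\Ot(n^2).
\end{equation}
The first bound holds because each pair lies in $O(\log^2 n)$ groups. For the second, fix $(a,y)$ and let $a'$ follow $a$ on $P(a,y)$. If $y\in Y_{(a,b,J)}$, then $b$ has higher priority than every vertex strictly between $a$ and $b$. So $b$ is a center of $P(a',y)$, which leaves $O(\log n)$ choices for $b$. For each choice, the dyadic intervals within $P(a,b)$ have total length $O(\ell\log n)$, and $\ell$ is at most the length of the head of $(a,y)$. Summing over $(a,y)$ gives $\sum_g|Y_g||J|=O(n^2\log^3 n)$. The symmetric argument, fixing $(x,b)$ and using tails, bounds $\sum_g|X_g||J|$. This proves~\eqref{eq:groups}.

The contribution of group $g$ is a product of two matrices. The first is $X_g\times Y_g$, with entries $t(x,y)$ on $Z_g$ and zero elsewhere. The second is $Y_g\times J$, with entries $\delta(a,y,e_i)$ read from the head arrays. If $|J|\le n_g^\mu$, multiply directly in $\Ot(|Z_g|n^\mu)$ work. Otherwise cut $J$ into $O(|J|/n_g^\mu)$ chunks of at most $\lceil n_g^\mu\rceil$ columns. Each chunk costs $O(n_g^{1+2\mu+\varepsilon/2})$ by fast rectangular multiplication, so the group costs $O(n_g|J|\,n^{\mu+\varepsilon/2})$.

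By~\eqref{eq:groups}, all groups together take $O(n^{2+\mu+\varepsilon})$ work. They output $\Ot(n^2)$ numbers, which we add into $S$ by sorting. The products are independent, and recursive bilinear multiplication takes $\Ot(1)$ parallel time.

\medskip\noindent
B. Let $X$ and $Y$ be $k\times k$ matrices with $0/1$ entries. Create vertices $x_1,\dots,x_k$, $v_0,\dots,v_k$ and $y_1,\dots,y_k$. For $1\le i,j,h\le k$, add:
\begin{itemize}[nosep]
\item edges $(x_i,v_0)$, $e_h=(v_{h-1},v_h)$ and $(v_k,y_j)$ of weight zero;
\item an edge $(x_i,y_j)$ of weight zero if $X[i,j]=0$;
\item an edge $(v_{h-1},y_j)$ of weight $2(k-h+1)+Y[j,h]$.
\end{itemize}
For fixed $j$, the weights of the last kind are positive and strictly decreasing in $h$.

All finite distances are zero. Choose $P(x_i,y_j)$ to be the direct edge when it exists. Every other shortest path is unique, so the trees are consistent. If $e\notin P(u,z)$, then $d(u,z,e)=d(u,z)$. If $e\in P(u,z)$, then
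\[
d(u,z,e)=
\begin{cases}
0 & \text{if } e=(x_i,y_j),\\
w(v_{h-1},y_j) & \text{if } e=e_h \text{ and } z=y_j,\\
w(v_{k-1},y_j) & \text{if } e=(v_k,y_j) \text{ and } u\ne v_k,\\
\infty & \text{otherwise.}
\end{cases}
\]
The base data, with constant query cost, is therefore available after $O(k^2)$ work. With $t\equiv1$,
\[
S(x_i,e_h)=2(k-h+1)\sum_jX[i,j]+(XY)[i,h].
\]
So $XY$ is recovered from Source Sums on $3k+1$ vertices in $O(k^2)$ further work.
\end{proof}

\section{Vickrey Payments and Other Graph Problems}
\label{sec:apps}

We use three known constructions.
\begin{itemize}[nosep]
\item Algorithm DSO-A of~\cite{MR25} builds, w.h.p., a DSO with $O(1)$ query work for directed graphs with our weights, in $\Ot(mn)$ work and $n^{1/2+o(1)}$ parallel time.
\item The algorithm of~\cite{Lif26} computes all distances and a shortest path tree from every source in $O(mn\log^3 n)$ work and $O(\log^3 n)$ parallel time.
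\item For directed graphs with weights in $\{1,\dots,M\}$, \cite{GR21} builds, w.h.p., a constant-query DSO and consistent shortest path trees in $O(Mn^{2.5794})$ sequential time.
\end{itemize}

\thmapps*
\begin{proof}
Let $G$ be directed. To obtain consistent trees, draw $r(e)$ independently and uniformly from $\{1,\dots,N\}$ for a large polynomial $N$, and solve APSP with weights $nNw(e)+r(e)$. The resulting paths are simple and are shortest under $w$. By the isolation lemma~\cite{MVV87}, they are all unique, and hence consistent, with probability at least $1-n^2m/N$. The DSO is built for the original weights. The base data thus fits within the stated parallel bounds, and~\cite{GR21} supplies it for the sequential bound.

\medskip\noindent
A. Apply Theorem~\ref{thm:path} with $q\equiv1$ and $Q=P(x,y)$. With $\beta=w$, a threshold above all finite keys gives the total payment, or shows that it is infinite. With $\beta\equiv0$, a rank query gives the $k$-th smallest increase, to which we add $d(x,y)$.

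\medskip\noindent
B. Apply Theorem~\ref{thm:edge}. With $\alpha\equiv0$ we obtain $\sum_{x,y}t(x,y)\delta(x,y,e)$. The revenue of $e$ is this sum plus $w(e)$ times the traffic routed over $e$. That traffic is the sum of the total traffic of $A$ over the blocks $A\times K$ with $e\in K$. With $\alpha=d$ and $t\equiv1$, the multiset $C_e$ consists of the distances in $G-e$ of the pairs in $\Pi$. One threshold query counts the disconnected pairs and sums the finite distances, and a subsequent rank query gives a quantile. With $\alpha=d-\theta$ and $\tau=0$ we obtain the traffic that exceeds its bound.

\medskip
If $G$ is undirected, replace each edge by two opposite arcs. A path $P(x,y)$ uses at most one of them, say $(u,v)$. Suppose that a simple shortest $x$-$y$ path avoiding $(u,v)$ uses $(v,u)$. Replacing its part up to $u$ by $P(x,u)$ gives a walk that is no longer and avoids both arcs. So deleting the undirected edge causes the increase $\delta(x,y,(u,v))$. Each canonical set lies on a simple path and so contains no two opposite arcs. Lemma~\ref{lem:pieces} and Theorem~\ref{thm:partition} therefore hold with arcs read as undirected edges, and the proofs of Theorems~\ref{thm:path} and~\ref{thm:edge} apply unchanged.
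\end{proof}

\paragraph{Vertex failures.}
The $\Ot(mn)$ work and $n^{1/2+o(1)}$ time bounds also hold when the failing elements, or the agents, are vertices. Split each vertex $v$ into an edge $(v^-,v^+)$ carrying the cost of $v$, if any, and replace each arc $(u,v)$ by $(u^+,v^-)$. Represent the pair $(x,y)$ by $(x^+,y^-)$, and set $t$ and $q$ to zero on all other pairs and on the original arcs. The failure of $v\notin\{x,y\}$ is then the failure of $(v^-,v^+)$. Pairs with endpoint $v$ are counted as unaffected. To exclude them, subtract their contribution from each threshold query, at $O(n)$ work per vertex.

\section{Conclusion and Open Problems}

Given a DSO and consistent trees, the table of single-failure distances can be summed, counted and searched by rank, for every pair and for every edge, in near-quadratic work and polylogarithmic parallel time. All-pairs Vickrey payments and the average distance after every failure thus cost no more than the known constructions of the oracle, up to polylogarithmic factors. We leave the following questions.

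\begin{itemize}
\item Can Source Sums be solved with overhead equal to the cost of square matrix multiplication?
\item The reduction in Theorem~\ref{thm:source} uses a dense graph, so it does not rule out $\Ot(mn)$ total work for Source Sums. Is that bound achievable?
\item Theorem~\ref{thm:edge} answers one threshold query per edge in a batch. Can a structure of size $\Ot(n^2)$ answer an arbitrary threshold query on $C_e$ in polylogarithmic work?
\end{itemize}

\begin{thebibliography}{99}

\bibitem{AR16} U. Agarwal and V. Ramachandran. Finding $k$ simple shortest paths and cycles. \emph{ISAAC}, 2016.

\bibitem{Ben80} J. L. Bentley. Multidimensional divide-and-conquer. \emph{Commun. ACM} 23(4), 1980.

\bibitem{BK09} A. Bernstein and D. R. Karger. A nearly optimal oracle for avoiding failed vertices and edges. \emph{STOC}, 2009.

\bibitem{BCFS21} D. Bil\`o, S. Cohen, T. Friedrich and M. Schirneck. Space-efficient fault-tolerant diameter oracles. \emph{MFCS}, 2021. arXiv:2107.03485.

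\bibitem{BG26} K. Bringmann and E. Gorbachev. Rectangular $k$-wise matrix multiplication, triangle listing, and unified fine-grained refutations. arXiv:2612.27091.

\bibitem{CM20} S. Chechik and O. Magen. Near optimal algorithm for the directed single source replacement paths problem. \emph{ICALP}, 2020.

\bibitem{DTCR08} C. Demetrescu, M. Thorup, R. A. Chowdhury and V. Ramachandran. Oracles for distances avoiding a failed node or link. \emph{SIAM J. Comput.} 37(5), 2008.

\bibitem{SLD21} \emph{Efficient network analysis under single link deletion.} arXiv:2108.06891, 2021.

\bibitem{FPSS05} J. Feigenbaum, C. Papadimitriou, R. Sami and S. Shenker. A BGP-based mechanism for lowest-cost routing. \emph{Distributed Computing} 18(1), 2005.

\bibitem{GV20} F. Grandoni and V. Vassilevska Williams. Faster replacement paths and distance sensitivity oracles. \emph{ACM Trans. Algorithms} 16(1), 2020.

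\bibitem{GR21} Y. Gu and H. Ren. Constructing a distance sensitivity oracle in $O(n^{2.5794}M)$ time. \emph{ICALP}, 2021.

\bibitem{HLNV17} M. Henzinger, A. Lincoln, S. Neumann and V. Vassilevska Williams. Conditional hardness for sensitivity problems. \emph{ITCS}, 2017.

\bibitem{HS01} J. Hershberger and S. Suri. Vickrey prices and shortest paths: What is an edge worth? \emph{FOCS}, 2001. Erratum in \emph{FOCS}, 2002.

\bibitem{HKNV26} S. Hiken, Y. Kirkpatrick, J. Nogler and V. Vassilevska Williams. The cost of changing edges for diameter computation and more. arXiv:2608.12628.

\bibitem{LU18} F. Le Gall and F. Urrutia. Improved rectangular matrix multiplication using powers of the Coppersmith--Winograd tensor. \emph{SODA}, 2018.

\bibitem{Lif26} G. Lifshitz. Parallel exact all-pairs shortest paths. arXiv:2612.47483.

\bibitem{MMG89} K. Malik, A. K. Mittal and S. K. Gupta. The $k$ most vital arcs in the shortest path problem. \emph{Oper. Res. Lett.} 8(4), 1989.

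\bibitem{MR25} V. Manoharan and V. Ramachandran. Algorithms for distance sensitivity oracles and other graph problems on the PRAM. arXiv preprint, December 2025. Brief announcement in \emph{SPAA}, 2025.

\bibitem{MVV87} K. Mulmuley, U. V. Vazirani and V. V. Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica} 7(1), 1987.

\bibitem{NR01} N. Nisan and A. Ronen. Algorithmic mechanism design. \emph{Games Econ. Behav.} 35, 2001.

\end{thebibliography}

\end{document}
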